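# Optimal Mixing in Transport Networks by a Noisy Local Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fungi and slime molds remodel their transport networks without central control. Local rules that reduce dissipation are known, and Mentus and Roper asked for rules that attain networks optimized for mixing. We construct such a rule for every connected ambient network, every arrangement of sources and sinks, and every material cost exponent. It uses four advected tracers, three of them released in heavy-tailed random bursts. It assumes that the flow can be reversed, that tubes can pump, and that flows and tracers reach steady state between adaptation steps. At almost every network, each tube receives a stimulus whose mean is exactly the downhill derivative of the mixing-dissipation cost. When adjacent tubes trade material in response, they find an approximately stationary point of a smoothed cost in polynomially many cycles. With added random trades and a sufficiently slow, network-dependent schedule, the time-averaged cost converges almost surely to the global minimum. We also prove two obstructions for deterministic rules. On a planar network with 13 nodes, no deterministic rule that treats all nodes alike can approach stationarity from equal conductances. With named nodes, a smooth deterministic computation of the exact gradient can require order $N$ signals through one tube of an $N$-node network.

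## 1. Introduction

Since Murray [17], the shapes of biological vessels have been explained as minimizers of a cost. Such an explanation is complete only if the organism has some means of reaching the minimizer. For dissipation the means are well understood. Tubes that thicken under high flow and thin under low flow perform gradient descent on a global energy [10], and tissue growth helps them to avoid poor local minima [18]. These rules work because the derivative of the dissipation with respect to one conductance can be measured inside that one tube.

Mentus and Roper [16] proposed that fungi and slime molds also optimize the mixing of the nuclei and chemical cues that they carry. They measured mixing by the Shannon entropy of the places of origin of the signals reaching each node. They computed networks that trade this entropy against dissipation, and showed that for one source and one sink the optima approach paths as the material cost exponent tends to zero. Their optimization is centralized, and uses the full $N\times N$ matrix of flows between pairs of nodes. They end by posing the problem of finding rules that an organism could follow to reach such optima, and they argue that the biological relevance of the theory depends on it.

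The difficulty is that a node sees only a blend of fluids, with no labels recording where each part has been. Moreover, changing one conductance alters the blend throughout the network. The closest existing rules come from physical learning, where local measurements give the gradient of a cost that depends on output pressures [20, 21]. Anisetti, Scellier and Schwarz [5] obtain that gradient with a diffusing chemical, and gradient descent is not established for the advected variants in [4, 5]. To our knowledge, no local rule has been shown to optimize an entropy of the transported material.

Our starting point is an identity used by Clifford and Cosma [7] for data streams, and later in distributed computation [12]. A weighted average of independent Landau random variables is again Landau, shifted by the entropy of the weights. A flow network forms such averages at every node. We show that a node which responds to the *scarcest* of three Landau tracers measures its entropy without bias, and that the derivative of this measurement is also unbiased, with an exactly computable variance. Reversing the flow and then pumping delivers the derivative to every tube. These two steps are a physical version of the adjoint method, which is used numerically in [6, 16].

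Under the steady-state transport model of Section 2, there are three main conclusions.

1. Four tracers suffice, whatever the size of the network, to give each tube an unbiased measurement of the derivative of the cost, outside a null set of conductances (Theorem 4.2).

2. Local trades of material reach approximate stationarity of a smoothed cost in polynomial time (Theorem 5.2). With a slow schedule they attain the global optimum in time average (Theorem 5.3). No method does the latter in polynomial time on all networks unless NP = RP (Proposition 5.4).

3. Deterministic rules without node names can fail permanently. Smooth deterministic protocols with names can need order $N$ signals per tube to compute the exact gradient. The requirement that a blend depend only on its entropy forces the bursts to be stable of index one (Theorems 6.1–6.3).

Section 2 sets up the model and Section 3 describes the rule. In Section 4 we identify the mean stimulus, and in Section 5 we prove convergence. Section 6 treats the role of randomness.

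## 2. Mathematical model and mixing entropy

### 2.1. Flows and signals

We use the model of [16]. The **ambient network** $G=(\mathcal N,\mathcal E)$ is a finite connected simple graph with $N\ge3$ nodes. Its edges, or tubes, have conductances $\kappa_e\ge0$. The boundary flows $Q_i$ satisfy $\sum_iQ_i=0$, and we normalize the total inflow to $\sum_iQ_i^+=1$.

A flow $q_{ij}=-q_{ji}$ is **compatible** if $\sum_jq_{ij}=Q_i$ at every node. Suppose that the tubes with $\kappa_e>0$ support a compatible flow. Then exactly one such flow minimizes $\sum_eq_e^2/\kappa_e$. It is the **physical flow**, and the minimum is the **dissipation** $D$. The physical flow has the form $q_{ij}=\kappa_{ij}(p_i-p_j)$, so it has no directed cycles. We write $j\to i$ when $q_{ji}>0$.

The flow through node $i$ is $f_i=Q_i^++\sum_{j\to i}q_{ji}$. Nodes with $f_i=0$ are left out of all entropy and tracer formulas. Put
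$$T_{ij}=q_{ij}^+/f_i,\qquad P=\sum_{n\ge0}T^n,\qquad \tilde q_{ji}=f_jP_{ji}.$$

Consider a particle that enters at a node drawn from $Q^+$ and moves according to $T$. It visits $i$ with probability $f_i$, crosses $e$ with probability $|q_e|$, and visits $j$ and then $i$ with probability $\tilde q_{ji}$. In particular these numbers are at most 1, and $\tilde q_{ii}=f_i$. Summing over directed paths $\omega=(v_0,\dots,v_n)$ from $j$ to $i$ gives
$$\tilde q_{ji}=\sum_\omega w(\omega),\qquad w(\omega)=f_{v_0}\prod_{t<n}\frac{q_{v_tv_{t+1}}}{f_{v_t}}.\tag{2.1}$$
Here $w(\omega)$ is the probability that the particle traverses $\omega$. For fixed $j$ and $i$ these events are disjoint, so for each tube $e$ and node $v$,
$$\sum_{\omega\ni e}w(\omega)\le|q_e|,\qquad\sum_{\omega\ni v}w(\omega)\le f_v.\tag{2.2}$$

### 2.2. The optimization problem

**Definition 2.1.** The distribution of origins at node $i$ is $\mathcal P_i(j)=\tilde q_{ji}/\sum_k\tilde q_{ki}$, and $H_i$ is its Shannon entropy. The **mixing entropy** and the **mixing-dissipation cost** are
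$$H=\sum_if_iH_i,\qquad\Theta=-H+cD,\qquad c\ge0.$$

Fix a material cost exponent $\gamma>0$. A network is **admissible** if it has a physical flow and $\sum_e\kappa_e^\gamma=|\mathcal E|$. Other choices of total material or total inflow amount to rescaling $c$. We write $\Theta_*$ for the infimum of $\Theta$ over admissible networks.

**Lemma 2.2.** *If $\kappa^n\to\kappa$ and all these networks have physical flows, then $\Theta(\kappa^n)\to\Theta(\kappa)$.*

*Proof.* Using the physical flow $q$ of $\kappa$ as a trial flow gives $\limsup D(\kappa^n)\le D(\kappa)$. The flows $q^n$ are bounded. Any subsequential limit is compatible, and it vanishes where $\kappa_e=0$ because $(q_e^n)^2\le\kappa_e^nD(\kappa^n)$. Its dissipation is at most the lower limit of $D(\kappa^n)$ along that subsequence. Hence $q^n\to q$ and $D(\kappa^n)\to D(\kappa)$.

Each path weight in (2.1) converges. This is clear if all flows along the path have positive limits, and otherwise the weight tends to zero by (2.2). So $\tilde q$ converges. Since $0\le H_i\le\log N$, so does each $f_iH_i$. ∎

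The cost need not be differentiable on the ridges where a flow changes direction.

**Definition 2.3.** A network with all $\kappa_e>0$ is **regular** if its only tubes without flow are those that carry none for any positive conductances.

Each $q_e$ is a rational function of $\kappa$, so the irregular networks lie in the zero set of a nonzero polynomial. Near a regular network the flow directions are constant and $\Theta$ is smooth.

### 2.3. Tracers

Suppose that each node $i$ releases a tracer at rate $f_iz_i$, and that fluid entering from outside carries none. The steady concentration $u_i$ leaving node $i$ satisfies
$$f_iu_i=f_iz_i+\sum_{j\to i}q_{ji}u_j,\qquad\text{so that}\qquad u_i=\frac1{f_i}\sum_j\tilde q_{ji}z_j.\tag{2.3}$$
We allow $z_i$ to have either sign. By linearity, a signed tracer is the difference of two ordinary ones.

## 3. A local adaptation rule

The rule runs in cycles. Each cycle has three strokes, each lasting long enough to reach steady state, followed by a trade of material.

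A **Landau variable** $Z$ is defined by
$$\mathbb Ee^{-tZ}=t^t\qquad(t>0).$$
Its law is stable of index one and totally skewed to the right [7, 19]. Its distribution function $\Lambda$ is continuous, with $\Lambda(-y)\le e^{-y}$ and $1-\Lambda(y)=O(1/y)$ as $y\to\infty$. Although $Z$ has infinite mean, the minimum of three independent copies has finite variance. We use the finite constants
$$m=\mathbb E\min(Z^1,Z^2,Z^3),\qquad v_0=3\int_{\mathbb R}\Lambda(y)\big(1-\Lambda(y)\big)^2\,dy.$$

### 3.1. Part 1 of the rule: the forward stroke

Each node releases four tracers, indexed by $\ell=0,1,2,3$. Tracer 0 is steady, with $z_i^0=1$. The other releases $z_i^1,z_i^2,z_i^3$ are independent Landau variables, drawn afresh in every cycle. From its own four concentrations, node $i$ forms the **reading**
$$\phi_i=\frac{\min(u_i^1,u_i^2,u_i^3)}{u_i^0}-m.\tag{3.1}$$

### 3.2. Part 2 of the rule: the return stroke

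The boundary flows are reversed. This reverses $q$ and leaves each $f_i$ unchanged. Node $i$ now makes the releases $\bar z_i^\ell=\partial\phi_i/\partial u_i^\ell$. Explicitly, it releases $1/u_i^0$ of the random tracer that was scarcest, none of the other two, and $-(\phi_i+m)/u_i^0$ of tracer 0. With arrows still referring to the forward flow, the resulting concentrations satisfy
$$f_i\bar u_i^\ell=f_i\bar z_i^\ell+\sum_{i\to k}q_{ik}\bar u_k^\ell.\tag{3.2}$$

### 3.3. Part 3 of the rule: the pump stroke

The boundary flows are switched off. Each tube $j\to i$ pumps with pressure
$$g_{ji}=\phi_i+\sum_{\ell=0}^3\bar u_i^\ell\,\big(u_j^\ell+z_i^\ell-u_i^\ell\big).\tag{3.3}$$
The bracket compares what this tube delivered to $i$ with the average of all fluid that entered $i$. We set $g_{ij}=-g_{ji}$, and $g=0$ on tubes without flow. The pumps drive a circulation $J$, determined by Kirchhoff's laws:
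$$J_{ij}=\kappa_{ij}(\nu_i-\nu_j+g_{ij}),\qquad\sum_jJ_{ij}=0.\tag{3.4}$$
The **stimulus** of tube $e$ is
$$W_e=\frac{q_e\,(c\,q_e+J_e)}{\kappa_e}.\tag{3.5}$$
It depends only on the tube's conductance and on two flows through it. Without $J_e$, it is the familiar stimulus for minimizing dissipation.

### 3.4. Synthesis of parts: trading material

There are four parameters: a conductance floor $\delta\in(0,1)$, a jitter $\sigma\in(0,1]$, a temperature $\tau\ge0$, and a step size $\eta\in(0,1]$. Each tube stores one number $y_e$, and
$$\kappa_e^\gamma=\delta+(1-\delta)y_e^2,\qquad y\in S=\Big\{y:\sum_ey_e^2=|\mathcal E|\Big\}.\tag{3.6}$$
Every state $y\in S$ gives an admissible network. One cycle proceeds as follows.

1. Each tube temporarily takes the conductance $\kappa_e\exp(\sigma\zeta_e)$. The $\zeta_e$ are independent, with a fixed smooth density supported in $[-1,1]$. The jittered network is almost surely regular.

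2. The three strokes are run on the jittered network. Each tube forms $s_e=2(1-\delta)W_e/(\gamma\kappa_e^\gamma)$, with $\kappa_e$ as in (3.6).

3. Each pair $b=\{e,e'\}$ of tubes sharing a node draws an independent fair sign $\xi_b$ and forms the angle
$$\alpha_b=\eta\,d_b+\sqrt{2\eta\tau}\,\xi_b,\qquad d_b=y_ey_{e'}(s_e-s_{e'}).$$

4. In an independent random order, the pairs make the trades
$$(y_e,y_{e'})\mapsto(y_e\cos\alpha_b+y_{e'}\sin\alpha_b,\;y_{e'}\cos\alpha_b-y_e\sin\alpha_b).$$

These pairwise rotations are borrowed from Kac's model of collisions [13]. Each conserves $\kappa_e^\gamma+\kappa_{e'}^\gamma$, so the material constraint holds without any global rescaling. The rule uses no node names, and only $y$ is remembered between cycles.

## 4. The mean stimulus is the downhill gradient of the cost

### 4.1. The scarcest tracer measures entropy and its derivative

**Lemma 4.1.** *Let $\rho$ be a finite probability vector with positive entries, and let $\sum_j\dot\rho_j=0$. Put*
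$$h=-\sum_j\rho_j\log\rho_j,\qquad\dot h=-\sum_j\dot\rho_j\log\rho_j,\qquad I=\sum_j\dot\rho_j^2/\rho_j.$$
*For independent Landau variables $Z_j^\ell$, $\ell=1,2,3$, let $Y^\ell=\sum_j\rho_jZ_j^\ell$ and $V^\ell=\sum_j\dot\rho_jZ_j^\ell$. Let $*$ be the index of the smallest $Y^\ell$. Then each $Y^\ell-h$ is a Landau variable, and*
$$\mathbb EY^*=h+m,\qquad\mathbb EV^*=\dot h,\qquad\operatorname{Var}V^*=v_0I.$$

The law of $Y^\ell$ is the identity of [7, Lemma 2.2]. The formulas for $V^*$ are what make adaptation possible. In general $V^\ell$ has no mean, but selecting the scarcest tracer suppresses the large bursts without introducing bias.

*Proof.* Drop the index $\ell$. For $t>0$ and small $|s|$,
$$\log\mathbb Ee^{-tY-sV}=\sum_j(t\rho_j+s\dot\rho_j)\log(t\rho_j+s\dot\rho_j).$$
At $s=0$ the right side is $t\log t-th$. Thus $Y-h$ is Landau, ties have probability zero, and $\mathbb EY^*=h+m$.

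The first two $s$-derivatives at zero are $-\dot h$ and $I/t$. Therefore, for all $t>0$,
$$\mathbb E\big[(V-\dot h)e^{-tY}\big]=0,$$
$$\mathbb E\big[(V-\dot h)^2e^{-tY}\big]=\frac It\,\mathbb Ee^{-tY}=I\int_{\mathbb R}e^{-ty}\Lambda(y-h)\,dy.$$
By uniqueness of Laplace transforms, we have the identities of measures
$$\mathbb E[V-\dot h;\,Y\in dy]=0,\qquad\mathbb E[(V-\dot h)^2;\,Y\in dy]=I\Lambda(y-h)\,dy.\tag{4.1}$$

Given the bursts of one tracer, that tracer is selected with probability $(1-\Lambda(Y-h))^2$. Integrating this against the second measure in (4.1), and summing over the three tracers, gives $\mathbb E(V^*-\dot h)^2=v_0I$. In particular $V^*$ is integrable. The same integration against the first measure now gives $\mathbb E(V^*-\dot h)=0$. ∎

### 4.2. The return and pump strokes deliver the derivative

Fix a tube $e$. A dot will denote differentiation with respect to $x_e=\log\kappa_e$, with the forward releases and the other conductances held fixed.

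**Theorem 4.2.** *At every regular network, and for every tube $e$,*
$$\mathbb EW_e=-\frac{\partial\Theta}{\partial x_e}.$$
*More precisely, almost surely*
$$W_e=-c\dot D+\sum_i\big(\dot f_i\phi_i+f_i\dot\phi_i\big).\tag{4.2}$$
*The error $\phi_i-H_i$ has mean zero, finite variance, and the same law at every node of every network. Also $\mathbb E\dot\phi_i=\dot H_i$ and $\operatorname{Var}\dot\phi_i=v_0I_i$, where*
$$I_i=\sum_{j:\,\mathcal P_i(j)>0}\dot{\mathcal P}_i(j)^2/\mathcal P_i(j).$$

So the noise in $\dot\phi_i$ is set by the Fisher information of the blend at node $i$, with a constant that does not depend on the number of origins.

*Proof.* By (2.3), $u_i^\ell/u_i^0=\sum_j\mathcal P_i(j)z_j^\ell$. The support of $\mathcal P_i$ is locally constant, and almost surely no minimum in (3.1) is tied. Hence $\phi_i=Y^*-m$ and $\dot\phi_i=V^*$ in the notation of Lemma 4.1, with $\rho=\mathcal P_i$. This proves the statements about $\phi_i$ and $\dot\phi_i$. The formula for $\mathbb EW_e$ follows once (4.2) is established.

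Let $F=\sum_if_i\phi_i$ and $(Au)_i=f_iu_i-\sum_{j\to i}q_{ji}u_j$. Differentiating (2.3), and using $\dot f_i=\sum_{j\to i}\dot q_{ji}$, gives
$$(A\dot u^\ell)_i=\sum_{j\to i}\dot q_{ji}\,\big(u_j^\ell+z_i^\ell-u_i^\ell\big).$$
Equation (3.2) says that $(A^{\mathsf T}\bar u^\ell)_i=f_i\bar z_i^\ell$. Thus
$$\sum_if_i\dot\phi_i=\sum_{\ell,i}f_i\bar z_i^\ell\dot u_i^\ell=\sum_\ell\bar u^\ell\cdot A\dot u^\ell.$$
Adding $\sum_i\dot f_i\phi_i$ and comparing with (3.3), we obtain $\dot F=\sum_{e'}g_{e'}\dot q_{e'}$.

Orient the tubes arbitrarily, and write $\Delta p$ for the drop in $p$ along a tube. Both $\dot q$ and $J$ have zero divergence, so both are orthogonal to every field of drops. Moreover
$$\dot q_{e'}=q_e\mathbf 1_{e'=e}+\kappa_{e'}\Delta\dot p_{e'}.\tag{4.3}$$
Since $g=J/\kappa-\Delta\nu$, it follows that
$$\dot F=\sum_{e'}\frac{J_{e'}\dot q_{e'}}{\kappa_{e'}}=\frac{q_eJ_e}{\kappa_e}+\sum_{e'}J_{e'}\Delta\dot p_{e'}=\frac{q_eJ_e}{\kappa_e}.$$
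Likewise $\dot D=-q_e^2/\kappa_e+2\sum_{e'}\dot q_{e'}\Delta p_{e'}=-q_e^2/\kappa_e$. Together these give (4.2). ∎

### 4.3. The stimulus stays controlled across ridges

The information $I_i$ can diverge at a ridge, and an adapting network must be able to cross ridges. The jitter deals with this. Define the **smoothed cost**
$$U(x)=\mathbb E\,\Theta\big(\exp(x+\sigma\zeta)\big),$$
where the exponential acts on each coordinate. We also regard $U$ as a function on $S$, through (3.6). Call a constant **polynomial** if it is at most $(N+c+\delta^{-1}+\sigma^{-1})^r$, where $r$ depends only on $\gamma$ and the fixed jitter density.

**Proposition 4.3.** *The function $U$ is smooth. At every state $y\in S$, the stimulus of the jittered network satisfies*
$$\mathbb EW_e=-\frac{\partial U}{\partial x_e},\qquad\mathbb E|W_e|^{3/2}\le K,$$
*where $K$ is polynomial. On $S$, the function $U$ and its first two derivatives also have polynomial bounds.*

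The proof is in Appendix A.

## 5. The rule attains the optimal cost

### 5.1. The effect of one cycle

For a pair $b=\{e,e'\}$, let $X_b=y_{e'}\partial_{y_e}-y_e\partial_{y_{e'}}$ be the vector field on $S$ that generates its trade. Put
$$\mathcal L=\sum_b\big(\tau X_b^2-(X_bU)X_b\big).$$
We write $y^k$ for the state after $k$ cycles, and $\Theta_k$ for the cost of the corresponding network (3.6). Thus $\Theta_k\ge\Theta_*$.

**Lemma 5.1.** *For each smooth $\psi$ on $S$ there is a constant $K_\psi$, independent of $\eta$ and of the state, such that*
$$\Big|\mathbb E\big[\psi(y^{k+1})-\psi(y^k)\mid y^k\big]-\eta\,\mathcal L\psi(y^k)\Big|\le K_\psi\,\eta^{3/2}.$$
*If $\tau=0$ and $\psi=U$, this constant is polynomial.*

*Proof.* By (3.6) and Proposition 4.3, $\partial_{y_e}U=-y_e\mathbb Es_e$. Hence $\mathbb Ed_b=-X_bU$, and $\mathbb E|d|^{3/2}$ has a polynomial bound.

Condition on the order of the trades. Let $\Psi(\alpha)$ be the value of $\psi$ after trading with angles $\alpha$ from the state $y$. Each derivative of $\Psi$ is bounded uniformly in $\alpha$, $y$ and the order. At $\alpha=0$ we have $\partial_b\Psi=X_b\psi$ and $\partial_b^2\Psi=X_b^2\psi$.

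Put $a=\sqrt{2\eta\tau}$. Since the signs are independent, Taylor's formula gives
$$\mathbb E\Psi(a\xi)=\psi+\eta\tau\sum_bX_b^2\psi+O(a^3).$$
Using $\min(t,t^2)\le t^{3/2}$, it also gives
$$\Psi(a\xi+\eta d)-\Psi(a\xi)=\eta\sum_bd_bX_b\psi+O\big(a\eta|d|+\eta^{3/2}|d|^{3/2}\big).$$
Taking expectations proves the estimate. When $\tau=0$, only the first two derivatives of $\Psi$ are used. For $\psi=U$ these have polynomial bounds, and there are at most $N^3$ pairs. ∎

### 5.2. Approximate stationarity takes polynomial time

**Theorem 5.2.** *Run $n$ cycles with $\tau=0$ and $\eta=n^{-2/3}$, from any initial state. Then, with a polynomial constant $K$,*
$$\frac1n\sum_{k<n}\mathbb E\sum_b\big(X_bU(y^k)\big)^2\le Kn^{-1/3}.$$

In other words, at a typical cycle no trade can lower the smoothed cost at an appreciable rate.

*Proof.* When $\tau=0$ we have $\mathcal LU=-\sum_b(X_bU)^2$. Sum Lemma 5.1 with $\psi=U$ over the cycles. The left side of the claim is then at most $2\|U\|_\infty/(\eta n)+K_U\eta^{1/2}$. ∎

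### 5.3. Random trades lead to the global optimum

**Theorem 5.3.** *Fix any $G$, $Q$, $c\ge0$ and $\gamma>0$ as in Section 2.*

*(a) Let $\varepsilon>0$. Choose $\delta,\sigma,\tau,\eta>0$ sufficiently small, in that order. Then from every initial state, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\Theta_k\le\Theta_*+\varepsilon.$$

*(b) There is a deterministic schedule for the four parameters, depending only on $G,Q,c,\gamma$, under which from every initial state, almost surely,*
$$\lim_{n\to\infty}\frac1n\sum_{k<n}\Theta_k=\Theta_*.$$

Since $\Theta_k\ge\Theta_*$, part (b) means that the network spends all but a vanishing fraction of its cycles within any given tolerance of the optimal cost. The random trades act as in stochastic annealing [8]. We control time averages by the Poisson equation method [15].

*Proof.* We first solve the Poisson equation approximately. Let $\pi$ be the probability measure on $S$ with density proportional to $\exp(-U/\tau)$. Rotations preserve surface measure, so for smooth $\psi_1,\psi_2$,
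$$\int\psi_1\,\mathcal L\psi_2\,d\pi=-\tau\sum_b\int(X_b\psi_1)(X_b\psi_2)\,d\pi.\tag{5.1}$$

For distinct tubes, $[X_{\{e,e'\}},X_{\{e',e''\}}]=\pm X_{\{e,e''\}}$. Since $G$ is connected, the fields $X_b$ generate the rotation field of every pair of tubes. These span each tangent space of $S$. Hörmander's theorem [9] states that, under this bracket condition, every distributional solution of $\mathcal Lh=0$ is smooth.

Suppose that a finite signed measure $\mu$ annihilates $\mathcal L\psi$ for all smooth $\psi$. By the symmetry in (5.1), the distribution $h$ defined by $\mu=h\pi$ solves $\mathcal Lh=0$. So $h$ is smooth, and (5.1) gives $X_bh=0$ for all $b$. Hence $h$ is constant. By the Hahn–Banach theorem, the functions $\mathcal L\psi$ are therefore uniformly dense among continuous functions with $\pi$-mean zero.

Now let $\epsilon>0$, and make the following choices in turn.

1. Take $\delta$ so small that $\min_S\Theta\le\Theta_*+\epsilon$. This is possible by Lemma 2.2, because (3.6) with $y_e=\kappa_e^{\gamma/2}$ approaches any given admissible $\kappa$ as $\delta\to0$.
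2. Take $\sigma$ so small that $|U-\Theta|\le\epsilon$ on $S$, using uniform continuity.
3. Take $\tau$ so small that $\int U\,d\pi\le\min_SU+\epsilon$.
4. Take a smooth $\psi$ with $\mathcal L\psi\ge U-\int U\,d\pi-\epsilon$.
5. Take $\eta$ so small that $K_\psi\eta^{1/2}\le\epsilon$.

The first four choices give $\Theta-\Theta_*\le5\epsilon+\mathcal L\psi$ on $S$. Summing Lemma 5.1, we obtain
$$\sum_{k<n}(\Theta_k-\Theta_*)\le6\epsilon n+\frac{2\|\psi\|_\infty}{\eta}+M_n,$$
where $M_n$ is a martingale with increments bounded by $2\|\psi\|_\infty/\eta$.

Apply Azuma's inequality and a union bound over $n$. For each $\epsilon'>0$ there is a constant $B\ge1$, independent of the initial state, such that with probability at least $1-\epsilon'$,
$$\sum_{k<n}(\Theta_k-\Theta_*)\le7\epsilon n+B\qquad\text{for all }n.\tag{5.2}$$
Taking $\epsilon=\varepsilon/7$ and letting $\epsilon'\to0$ proves (a).

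For (b), run the rule in stages. Stage $j$ uses the parameters and the constant $B_j$ belonging to $\epsilon=1/j$ and $\epsilon'=2^{-j}$. It lasts at least $j(B_1+\dots+B_{j+1})$ cycles. By the Borel–Cantelli lemma, (5.2) holds in all but finitely many stages, and the exceptional stages contribute a finite total. At any time during stage $j+1$, the accumulated constants $B_i$ contribute at most $1/j$ to the running average. The running average of the terms $7/i$ also tends to zero. ∎

### 5.4. Global optimization cannot always be fast

Theorem 5.3 gives no rate. A polynomial rate valid on all networks is not to be expected from any method.

**Proposition 5.4.** *Take $c=0$, one source and one sink. Unless NP = RP, no randomized polynomial-time algorithm can return, for every connected subgraph of the triangular lattice and with probability at least $1/2$, rational conductances (up to scale) of cost less than $\Theta_*+\log2$.*

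*Proof.* We use the counting argument of [16, Section 5.1]. Let $k(i)$ be the number of nodes $j$ with $\tilde q_{ji}>0$. It increases strictly along the flow, so a particle meets at most one node with a given value $k$. Such nodes therefore contribute at most $\log k$ to $H$.

If $H>\log N!-\log2$, each value $1,\dots,N$ must occur exactly once. The node with value $k$ is then downstream of all nodes with smaller values, and is joined directly to the node with value $k-1$. So the flow exhibits a Hamiltonian path from source to sink.

Conversely, such a path has $H=\log N!$. The algorithm would thus decide, with one-sided error, whether one exists. This problem is NP-complete for grid graphs [11], which are subgraphs of the triangular lattice. ∎

## 6. Why the rule uses random bursts

### 6.1. Deterministic rules that treat all nodes alike can fail forever

In an **anonymous deterministic rule**, every node and tube has a state, which may be arbitrarily complicated. Initially a node knows only $Q_i$, and a tube only its conductance. The rule may perform any sequence of the following operations.

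- Update each state from that state and the multiset of states incident to it.
- Run a forward, return or pump stroke, with releases and pump pressures (measured along the flow) determined by the local states, and record the outcome locally.
- Announce a network-wide sum of a function of the states.
- Reset each conductance to a positive function of the tube's state.

All functions are deterministic, and are the same for all nodes and for all tubes. Time discretizations of the rule in [10], with fixed sources, are of this kind.

**Theorem 6.1.** *There is a planar ambient network with 13 nodes, one source and one sink, with the following property for all $c\ge0$ and $\gamma>0$. Start any anonymous deterministic rule from equal conductances. At every admissible network it produces, one fixed direction in the variables $\log\kappa$ is tangent to the material constraint and lowers $\Theta$ at rate $\frac12\log2$. The costs of these networks are bounded away from $\Theta_*$.*

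The proof uses the indistinguishability principle of Angluin [3]. A node cannot tell whether two identical-looking inflows have passed through the same upstream node.

*Proof.* The network has five layers. The source feeds $A_1$ and $A_2$. Node $A_1$ feeds $B_1,B_2,B_3$, and $A_2$ feeds $B_4,B_5,B_6$. For $k=1,2,3$, the nodes $B_{2k-1}$ and $B_{2k}$ feed $M_k$, which feeds the sink.

All nodes in a layer have the same numbers of neighbors in the adjacent layers. By induction, their states always agree, as do the states of all tubes between two given layers. This is immediate for local updates and sums. For a stroke, the linear equations have a solution that is constant on layers, and the solution is unique up to an additive constant in the pressure. So the flows in the four layers of tubes are always $\frac12,\frac16,\frac16,\frac13$.

Now increase the flow along each route through $B_3,B_4$ at rate 1, and decrease it along each of the other four routes at rate $\frac12$. Realize this change at fixed pressures, by taking $\dot\kappa_e/\kappa_e=\dot q_e/q_e$. The dissipation equals the total pressure drop, so it is unchanged. In each layer $\sum\dot q_e=0$, so the total material is unchanged to first order.

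The entropies at the $A$ and $B$ nodes remain $\log2$ and $\log3$. At $M_1$ and $M_3$ the entropy is $\log4+\frac14\log2$. At $M_2$, which draws on both $A_1$ and $A_2$, it is $\log4+\frac12\log2$. At the sink it is $\log5-\frac15\sum_jf_j\log f_j$, which is stationary because $f$ is constant on layers. The flow through $M_2$ grows at rate 2, so $\dot H=\frac12\log2$.

Finally, $\Theta$ attains its minimum over the admissible networks that are constant on layers. Indeed $H$ is constant on them, and $D\to\infty$ when the conductance of a layer tends to zero. That minimizer can be improved in the direction above, so its cost exceeds $\Theta_*$. ∎

### 6.2. With named nodes, exact gradients need many signals

We next drop anonymity and allow generic conductances. In a **smooth protocol**, each node is given its pressure and the conductances and flows of its tubes. A fixed finite sequence of real messages is then sent along tubes. Each message and each final output is a $C^1$ function of the data held by the node that produces it. These functions may depend on the node and on $G$.

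Each tracer in a stroke counts as one message per tube. We also allow pump strokes and count each as one message per tube. This is consistent because the response beyond a cut is a smooth function of the data there and of the pressure delivered through each cut tube.

**Theorem 6.2.** *For each $N=4r+6$, $r\ge1$, there are an $N$-node subgraph of the triangular lattice, with one source and one sink, and a nonempty open set $\Omega$ of conductances with the following property. Suppose that a smooth protocol outputs $\partial\Theta/\partial\kappa_e$ at an endpoint of every tube $e$, throughout some nonempty open subset of $\Omega$. Then it sends at least $(N-6)/12$ messages through some tube.*

By comparison, the unbiased measurement of Theorem 4.2 uses nine messages per tube. The proof follows the rank method of Abelson [1].

*Proof.* Let $n=2r+3$. Take a ladder with rails $A_1,\dots,A_n$ and $B_2,\dots,B_{n+1}$, and rungs $A_jB_{j+1}$. The source is $A_1$ and the sink is $B_{n+1}$. Let $\Omega$ be the set of positive conductances for which every tube carries positive flow toward the higher index.

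Such a flow is determined by the throughflows $\beta_k=f_{B_k}$, which satisfy $0<\beta_2<\dots<\beta_{n+1}=1$. Any such $\beta$, with pressures that decrease along the tubes, defines a point of $\Omega$ by $\kappa_e=q_e/\Delta p_e$.

Fluid at $A_k$ has visited $A_1,\dots,A_k$. For $2\le j<k$, fluid at $B_k$ has visited $B_j$ with probability $\beta_j/\beta_k$, and $A_j$ otherwise. Writing $h_2$ for the binary entropy, we get
$$H=\log(n+1)!+\sum_{2\le j<k\le n+1}\frac{\beta_k}{k}\,h_2\!\Big(\frac{\beta_j}{\beta_k}\Big).$$
Vary $\beta$ at fixed pressures, so that $D$ is constant. Then for $j<k\le n$,
$$\frac{\partial^2\Theta}{\partial\beta_j\,\partial\beta_k}=-\frac1{k(\beta_k-\beta_j)}.$$
The $r\times r$ block with $2\le j\le r+1$ and $r+4\le k\le n$ is a Cauchy matrix with rescaled columns. It is therefore nonsingular.

Cut the three tubes between indices $r+2$ and $r+3$. Changing $\beta_2,\dots,\beta_{r+1}$ changes none of the initial data downstream of the cut. For $k\ge r+4$, the derivative $\partial\Theta/\partial\beta_k$ is a fixed linear combination of the outputs for four downstream tubes. These $r$ derivatives are thus $C^1$ functions of the messages crossing the cut. By the chain rule, there must be at least $r$ such messages. One of the three tubes carries at least $r/3$. ∎

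### 6.3. The law of the bursts is forced by entropy sensing

**Theorem 6.3.** *Let $Z_1,Z_2,\dots$ be independent copies of a nonconstant real random variable $Z$. Suppose that, over all finite probability vectors $\rho$, the law of $\sum_j\rho_jZ_j$ depends only on the entropy of $\rho$. Then $Z$ is stable of index one. If also $\mathbb EZ^-<\infty$, then $Z$ is a Landau variable up to a shift and a positive scale factor.*

*Proof.* Let $\chi$ be the characteristic function of $Z$, and let $[0,t_0)$ be the largest interval on which it does not vanish. For $0<t<t_0$ put $\lambda(t)=t^{-1}\log\chi(t)$, using the continuous logarithm that vanishes at zero.

For positive integers $k$ and $l$, compare two probability vectors. The first is uniform on $2kl$ points. The second has $k^2$ entries equal to $1/(2k^2)$ and $l^2$ entries equal to $1/(2l^2)$. Both have entropy $\log(2kl)$. Equate the two characteristic functions at $2klt$, and take logarithms continuously from $t=0$. This gives
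$$2\lambda(t)=\lambda(tk/l)+\lambda(tl/k)$$
whenever all three arguments are less than $t_0$.

By continuity, $\lambda$ is midpoint affine, and hence affine, as a function of $\log t$. Thus $\chi(t)=\exp(a_1t+a_2t\log t)$ with complex constants $a_1,a_2$. This has a nonzero limit at any finite $t_0$, so $t_0=\infty$. The bound $|\chi|\le1$ forces $\operatorname{Re}a_2=0$. It follows that $Z_1+\dots+Z_n$ has the law of $nZ$ plus a constant, which is stability of index one.

Such a law has a lower tail of order $1/y$ unless it is totally skewed to the right [19, Section 1.2]. The last assertion follows. ∎

## 7. Discussion

The mixing entropy is defined through all pairs of nodes, yet it can be optimized by tubes that respond only to local flows and a fixed number of tracers. By Theorem 4.2, it is the mean of $\sum_if_i\phi_i$, where each node scores the scarcest of three randomly supplied substances. Our results cover any number of sources and sinks and all $\gamma>0$, including the range in which the optima computed in [16] have loops. They also cover the sender entropy, which is the mixing entropy of the reversed flow [16, Section 2.5].

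The rule is a mathematical construction, and we do not claim that any organism follows it. It assumes complete mixing at nodes, negligible diffusion, steady state within each stroke, and exact arithmetic on unbounded signed concentrations. It remodels a fixed ambient network and does not describe an advancing growth front. Some of its ingredients do have biological counterparts. *Physarum* reverses its flow periodically, and an advected signal modulates the contractions of its tubes [2]. The Landau law also arises as a large-population limit of Luria–Delbrück fluctuations [14].

Two questions seem most pressing. The first is how much accuracy is lost when the bursts are bounded, or when the strokes are too short to reach steady state. The second concerns speed. Proposition 5.4 uses irregular subgraphs of the lattice, so it leaves open whether a local rule can approach the optimum in polynomial time on a full triangular grid.

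## Appendix A. Proof of Proposition 4.3

We first work at a regular network. Dots denote $\partial/\partial x_e$, and $K_0$ denotes an absolute constant that may change from line to line.

**Bounds on the flows.** By (4.3), $\dot q=q_e(\mathbf 1_e-\iota)$, where $\iota$ is the physical flow of one unit from the tail of $e$ to its head. Since $|\iota_{e'}|\le1$ and $\iota_e\ge0$, we have $|\dot q_{e'}|\le1$ for all $e'$.

By the Sherman–Morrison formula, as in [16, Appendix B], each $q_{e'}$ is a ratio of affine functions of $\kappa_e$. It is therefore monotone in $x_e$. Put
$$\mathcal I=\sum_{e':\,q_{e'}\ne0}\frac{\dot q_{e'}^2}{|q_{e'}|}.$$
Then $\mathcal I^{3/4}\le\sum_{e'}|\dot q_{e'}|\,|q_{e'}|^{-3/4}$, with the sum over the same tubes. Along any line parallel to the $x_e$-axis, monotonicity gives
$$\int\mathcal I^{3/4}\,dx_e\le|\mathcal E|\int_{-1}^1|t|^{-3/4}\,dt=8|\mathcal E|.\tag{A.1}$$

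**Bounds on the information.** The Cauchy–Schwarz inequality gives $\sum_v\dot f_v^2/f_v\le\mathcal I$. In (2.1), $\dot w/w$ is a signed sum of at most $2N$ terms $\dot q_{e'}/q_{e'}$ or $\dot f_v/f_v$, belonging to distinct tubes and nodes of the path. Two further applications of Cauchy–Schwarz, followed by (2.2), give
$$\frac{\dot{\tilde q}_{ji}^{\,2}}{\tilde q_{ji}}\le\sum_\omega w\Big(\frac{\dot w}{w}\Big)^2\le2N\Big(\mathcal I+\sum_v\frac{\dot f_v^2}{f_v}\Big)\le4N\mathcal I.$$
The information $I_i$ is the variance of $\dot{\tilde q}_{ji}/\tilde q_{ji}$ when $j$ is drawn from $\mathcal P_i$. Since $\sum_k\tilde q_{ki}\ge f_i$, we conclude that $f_iI_i\le4N^2\mathcal I$.

**Bounds on the stimulus.** Because $t\log^2t\le1$ on $(0,1]$, Cauchy–Schwarz gives $\dot H_i^2\le NI_i$. Theorem 4.2 then yields
$$\mathbb E\dot\phi_i^2\le(N+v_0)I_i,\qquad\|\phi_i\|_{L^2}\le\log N+K_0.$$
Also $\sum_i|\dot f_i|\le|\mathcal E|$ and $f_i\le1$. For $F=\sum_if_i\phi_i$, the triangle inequality gives $\|\dot F\|_{L^2}\le K_0N^3(1+\mathcal I^{1/2})$. Hence
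$$\mathbb E|\dot F|^{3/2}\le K_0N^{9/2}\big(1+\mathcal I^{3/4}\big).\tag{A.2}$$

Now average over the jitter. The density of $\sigma\zeta_e$ is $O(1/\sigma)$, so (A.1) and (A.2) give $\mathbb E|\dot F|^{3/2}=O(N^7/\sigma)$. Jittered conductances are at least $\delta^{1/\gamma}/3$, so the remaining term $-c\dot D$ in (4.2) is at most $3c\delta^{-1/\gamma}$. This proves the moment bound.

**The smoothed gradient.** Almost every line parallel to the $x_e$-axis contains only finitely many irregular points. On such a line $\Theta$ is continuous by Lemma 2.2. Away from those points its derivative is $-\mathbb EW_e$, which is locally integrable by (A.1) and (A.2). So $\Theta$ is locally absolutely continuous on the line.

The function $U$ is the convolution of $\Theta$ with a smooth compactly supported density, and is therefore smooth. Integration by parts along these lines gives $\partial U/\partial x_e=-\mathbb EW_e$, where the expectation now includes the jitter.

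Finally, $|\Theta|\le N\log N+3c|\mathcal E|\delta^{-1/\gamma}$ on all jittered networks. Differentiating the density bounds the first two $x$-derivatives of $U$ by this quantity times $O(\sigma^{-2})$. The first two derivatives of $x_e$ with respect to $y_e$ have polynomial bounds by (3.6), which completes the proof. ∎
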